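# On the Memory of Infinite-horizon System Level Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-horizon system level synthesis yields optimal localized state-feedback controllers with a fixed number of states per subsystem. We show that this property fails under output feedback. Consider a homogeneous, fully actuated and sensed chain of $N$ scalar subsystems, with a fixed localization radius $d\ge3$ and communication at least one hop ahead of the dynamics. Under a mild condition on the coupling, and for almost all scalar weights, the optimal strictly proper controller has McMillan degree $(2d-3+o(1))N^2$. On a ring the degree is at most $3dN$. We also construct bounded-degree networks on which radius $d$ is feasible, yet every stabilizing linear time-invariant controller with closed-loop radius below $2d$ has $\Omega(N^2)$ states. At radius $2d+1$, $O(N)$ states suffice.

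## I. INTRODUCTION

A controller for a large network is scalable only if the resources used by each subsystem stay bounded as the network grows. System Level Synthesis (SLS) bounds the communication range by confining every closed-loop response to a neighborhood of its source [2], [3]. Memory is usually bounded by a second constraint, a finite impulse response (FIR), under which the output-feedback problem can be solved by ADMM [4] or dynamic programming [5].

For state feedback the second constraint is unnecessary. Yu, Wang and Anderson [6] solved the infinite-horizon localized problem with a bounded number of states per subsystem. Kjellqvist and Yu [1] added communication delays and combined the solution with a localized Kalman filter. Their output-feedback controller also has bounded memory, but it is suboptimal and roughly doubles the localization radius. Other state-feedback results point in the same direction. Jensen and Bamieh [7] reduce spatially invariant problems to a size independent of the network. Zhou and Matias [8] show, under uniform regularity and polynomial graph growth, that a memory horizon logarithmic in the inverse tolerance suffices for near-optimality.

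This raises a question about the output-feedback problem of [1]: *how much memory is needed if one gives up neither optimality nor the radius?*

Vectorization [9], [5] gives large upper bounds on the order of structured optimal controllers. Such bounds can be very pessimistic. In the two-player problem, for example, twice the plant order suffices [10], and small degree bounds also hold for state feedback over posets [11]. We are not aware of a superlinear lower bound for the localized problem.

**Contribution.** We show that the large order is unavoidable, in two senses.

(1) We determine the asymptotic order of the optimal controller for the chain used as a benchmark in [1], with a sensor and an actuator at each subsystem. Under Assumption 1, which covers the state matrix used there, and for almost all scalar weights,
$$(2d-3)(N-2d)^2-4dN^{3/2}\le\deg\mathbf K^\star\le(2d-3)N^2+4N.$$
The ring needs at most $3dN$ states. Thus, for fixed $d$, deleting one edge changes the order from linear to quadratic. For $d=\lfloor N/6\rfloor$ the order is $\Theta(N^3)$, the largest growth possible with subsystems of bounded dimension.

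(2) For every $d\ge1$ we construct bounded-degree networks on which radius $d$ is feasible, but stabilization with any radius up to $2d-1$ requires $\Omega(N^2)$ states, whatever the cost. The separation controller has radius at most $2d+1$ and order $O(N)$. Up to one hop, its doubling of the radius is therefore necessary for any general method with bounded memory per subsystem.

**Paper Structure.** Section II states the problem, and Section III collects upper bounds that follow from standard arguments. Section IV treats the chain. Section V gives the lower bound that holds regardless of cost. Section VI evaluates the bounds on an example.

**Notation.** Bold letters denote transfer matrices $\mathbf G=\sum_kG[k]z^{-k}$, and $\deg\mathbf G$ is the McMillan degree, also called the order. We write $e_j$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $J_n$ for the adjacency matrix of the path on $n$ vertices. All controllers are linear and time-invariant.

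## II. PRELIMINARIES

We consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$
with independent white noises of covariances $W,V\succ0$. The $N$ subsystems are the vertices of a connected undirected graph. A block matrix has *radius at most $d$* if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>d$. The matrix $A$ has radius at most one, and $B,C$ are block diagonal. Put $\Lambda=zI-A$.

### A. System Level Synthesis

Let $\mathbf\Phi$ collect the four closed-loop maps (CLMs) from $(w,v)$ to $(x,u)$. A matrix $\mathbf\Phi\in\frac1z\mathbb R\mathcal H_\infty$ is achieved by an internally stabilizing controller if and only if [2], [3]
$$\begin{bmatrix}\Lambda&-B\end{bmatrix}\mathbf\Phi=\begin{bmatrix}I&0\end{bmatrix},\qquad \mathbf\Phi\begin{bmatrix}\Lambda\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.\tag{2}$$
These equations are equivalent to
$$\mathbf\Phi=\begin{bmatrix}\mathbf\Phi_{xx}&\mathbf\Phi_{xy}\\\mathbf\Phi_{ux}&\mathbf\Phi_{uy}\end{bmatrix}=\begin{bmatrix}\Lambda^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}\Lambda^{-1}B\\I\end{bmatrix}\mathbf\Phi_{uy}\begin{bmatrix}C\Lambda^{-1}&I\end{bmatrix}.\tag{3}$$
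The controller is
$$\mathbf K=\mathbf\Phi_{uy}(I+C\Lambda^{-1}B\,\mathbf\Phi_{uy})^{-1}.\tag{4}$$
Every implementation of it, distributed or not, has at least $\deg\mathbf K$ states.

### B. System-level Constraints

**Definition 1.** For integers $d\ge1$ and $h\ge0$, we write $\mathbf\Phi\in\mathcal S(d,h)$ if the $k$th kernel of each CLM has radius at most $\min(k+h,d)$ for all $k\ge1$.

The parameter $h$ is the head start of communication over the dynamics. The $d$-delayed localization constraint of [1] corresponds to $h=0$, and localization without delays to $h\ge d-1$.

### C. The Output-feedback Problem and the Separation Controller

For $Q,R\succ0$, the problem is
$$\begin{aligned}\min_{\mathbf\Phi\in\frac1z\mathbb R\mathcal H_\infty}\quad&\big\|\operatorname{diag}(Q,R)^{1/2}\,\mathbf\Phi\,\operatorname{diag}(W,V)^{1/2}\big\|_{\mathcal H_2}^2\\ \text{s.t.}\quad&(2),\quad\mathbf\Phi\in\mathcal S(d,h).\end{aligned}\tag{OF}$$
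We denote its optimal controller by $\mathbf K^\star$.

The *separation controller* of [1] is built from the optimal localized state-feedback and filtering CLMs. Both of those problems are feasible whenever (OF) is, as the first block column and block row of a feasible $\mathbf\Phi$ show. The controller is determined by
$$\mathbf\Phi_{uy}=-\mathbf\Phi^{\rm SF}_{uw}\,\Lambda\,\mathbf\Phi^{\rm KF}_{ev}.\tag{5}$$
Its other CLMs are sums of such products and of their outer factors, so all four have radius at most $2d+1$.

### D. McMillan Degree

We use the following standard facts [12].

Over any field, the degree of a proper rational matrix equals the rank of its block Hankel matrix. It also equals the degree of the *pole polynomial*, the monic least common denominator of all minors. Poles are always counted with their multiplicity in this polynomial.

The degree is subadditive under products and feedback, and additive over diagonal blocks. It is invariant under inversion when poles at infinity are counted. A proper matrix with $m$ columns and a scalar denominator of degree $\mu$ has degree at most $m\mu$.

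Finally, if $\mathbf G$ has no pole on a circle, the number of poles inside is the rank of the block Hankel matrix $\big(\oint\zeta^{i+j}\mathbf G(\zeta)\,d\zeta\big)_{i,j\ge0}$. This number is therefore lower semicontinuous under uniform convergence on the circle.

## III. UPPER BOUNDS ON THE ORDER

Our upper bounds all come from the following form of dynamic programming.

**Lemma 1.** Consider minimizing the sum over $k\ge1$ of a fixed positive definite quadratic form in $(\xi[k],\eta[k])$. The constraints are a given $\xi[1]$, a recursion $\xi[k+1]=F\xi[k]+G\eta[k]$, and $(\xi[k],\eta[k])\in\mathcal U_k$, where the subspaces $\mathcal U_k$ are constant for $k\ge d$. If some feasible sequence has finite cost, there is a unique minimizer. If its states lie in a subspace of dimension $\mu$, its $z$-transform is stable and rational, with a scalar denominator of degree at most $\mu+d-1$.

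*Proof.* Existence and uniqueness follow from the projection theorem in $\ell_2$. From time $d$ on the problem is time-invariant. The states with a feasible $\ell_2$ continuation form a subspace, on which the optimal continuation depends linearly on the state. Hence $\xi[k+1]=F_\star\xi[k]$ and $\eta[k]=G_\star\xi[k]$ for $k\ge d$, with fixed linear maps $F_\star,G_\star$.

Let $p$ be the characteristic polynomial of $F_\star$ on $\operatorname{span}\{\xi[k]:k\ge d\}$. Its roots are stable because $\xi[k]\to0$, and $z^{d-1}p(z)$ is a denominator. ∎

As in [5], problem (OF) has this form with $\xi[k]=(\Phi_{xx}[k],\Phi_{xy}[k],\Phi_{ux}[k])$ and $\eta[k]=\Phi_{uy}[k]$. The subspaces encode the supports and the identity
$$A\Phi_{xx}[k]+B\Phi_{ux}[k]=\Phi_{xx}[k]A+\Phi_{xy}[k]C.$$
We may take $d\le N$. For subsystems of bounded dimension, Lemma 1 and (4) give $\deg\mathbf K^\star=O(N^3)$. If $d$ and the vertex degrees are also bounded, then $\mu=O(N)$ and $\deg\mathbf K^\star=O(N^2)$.

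Lemma 1 also applies to each column of the state-feedback problem and each row of the filtering problem. There $\mu$ is the number of states within distance $d$. Under the same boundedness assumptions, (4) and (5) show that the separation controller has order $O(N)$. On a scalar chain $\mu\le2d+1$, and its order is at most $(6d+2)N$.

## IV. THE OPTIMAL CONTROLLER FOR A CHAIN

In this section
$$A=aI+bJ_N,\qquad B=C=Q=W=I,\qquad R=rI,\qquad V=sI,\tag{6}$$
with $r,s>0$.

**Assumption 1.** We have $d\ge3$, $h\ge1$, $N\ge2d+2$ and $b\ne0$. Moreover, either $|a|\ge2|b|$, or $a/b$ is not an algebraic integer.

The simulations in [1] use $a=-0.2$ and $b=0.6$, and the ratio $-1/3$ is not an algebraic integer. Remark 1 below explains why $h\ge1$ is needed.

We will pass to a limit of small weights. When $s=0$, the columns of the limiting response decouple, and the interior columns have the same $2d-3$ modes. Sensor noise splits each mode into about $(N-2d)/2$ poles, most of which have residues of rank close to $N-2d$. The duality between control and estimation then doubles the count.

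### A. Reduction to One Closed-loop Map

Write $\mathbf X=\mathbf\Phi_{xx}$. Equation (2) reads
$$\mathbf\Phi_{ux}=\Lambda\mathbf X-I,\qquad\mathbf\Phi_{xy}=\mathbf X\Lambda-I,\qquad\mathbf\Phi_{uy}=\Lambda\mathbf X\Lambda-\Lambda.\tag{7}$$
Since $\mathbf X^{-1}=zI-A-\mathbf K$ has $N$ poles at infinity,
$$\deg\mathbf K=\deg\mathbf X-N.\tag{8}$$
Define the set of positions
$$E=\{(i,j):|i-j|\le d-2\}\cup\{(1,d),(d,1),(N-d+1,N),(N,N-d+1)\}.$$

**Lemma 2.** A stable, strictly proper $\mathbf X$ is feasible if and only if $X[1]=I$, $X[2]=A$, and each $X[k]$ is supported on $E$ and has radius at most $k+h-2$.

*Proof.* The two initial conditions say that the maps (7) are strictly proper. For $k\ge1$ their kernels are $X[k+1]-AX[k]$, $X[k+1]-X[k]A$, and
$$\Phi_{uy}[k]=X[k+2]-AX[k+1]-X[k+1]A+AX[k]A.\tag{9}$$
So the CLMs have radius at most $d$ exactly when $Z$, $AZ$, $ZA$ and $AZA$ do, for every $Z=X[k]$.

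Let $Z$ have radius at most $d$. Each $bZ(i,i+d)$ appears as $(AZ)(i-1,i+d)$ if $i\ge2$, and as $(ZA)(1,d+2)$ if $i=1$. The same holds below the diagonal. The conditions on $AZ$ and $ZA$ therefore say that $Z$ has radius at most $d-1$. In that case, the entries of $AZA$ above the allowed band are
$$(AZA)(i-1,i+d)=b^2Z(i,i+d-1),\qquad2\le i\le N-d.$$
These entries and their counterparts below the band vanish exactly when $Z$ is supported on $E$.

If every $\Phi_{uy}[k]$ has radius at most $k+h$, induction in (9) shows that $X[k]$ has radius at most $k+h-2$. Conversely, this bound gives the delay constraints on all four CLMs. ∎

In particular, $\mathbf X=z^{-1}I+z^{-2}A$ is feasible.

**Remark 1.** For $h=0$, the same induction shows that $X[k]-A^{k-1}$ has radius at most $k-2$. Then $X[d+2]$ has an entry $b^{d+1}$ at distance $d+1$, so (OF) is infeasible on this chain.

### B. The Limit of Small Weights

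Let $\mathbb R^E$ be the space of matrices supported on $E$, and let $P_E$ be the orthogonal projection onto it. Define $Y_{-1}=0$, $Y_0=A$ and
$$Y_m=P_E\big(rAY_{m-1}+sY_{m-1}A-rsAY_{m-2}A\big),\qquad m\ge1.\tag{10}$$
The series $\mathbf Y=\sum_{m\ge0}Y_mz^{-m-1}$ satisfies
$$\mathcal M(z)\mathbf Y=zA,\qquad\mathcal M(z)Z:=P_E\big((zI-rA)Z(zI-sA)\big),\tag{11}$$
where $\mathcal M(z)$ acts on matrices supported on $E$. By (10), $\mathbf Y$ is invariant under the reflection $(i,j)\mapsto(N+1-i,N+1-j)$, and transposing $\mathbf Y$ exchanges $r$ and $s$.

Let $\delta$ be the degree of $\mathbf Y$ over the field $\mathbb R(r,s)$.

**Lemma 3.** For almost all $r,s>0$, the optimal $\mathbf X$ has degree at least $\delta$.

*Proof.* The cost is
$$\|\mathbf X\|^2+r\|\Lambda\mathbf X-I\|^2+s\|\mathbf X\Lambda-I\|^2+rs\|\Lambda\mathbf X\Lambda-\Lambda\|^2.$$
Put $\Gamma=(z^{-1}I-A)(zI-A)=I+A^2-(z+z^{-1})A$, and let $\Pi_k$ project onto the support allowed for $X[k]$. The constant terms of the gradient contain $z^{-k}$ only for $k\le2$. The normal equations for the free kernels are therefore
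$$X[k]=-\Pi_k\big((r\Gamma\mathbf X+s\mathbf X\Gamma+rs\Gamma\mathbf X\Gamma)[k]\big),\qquad k\ge3.\tag{12}$$
The operator acting on $(X[k])_{k\ge3}\in\ell_2$ is polynomial in $(r,s)$ and is at least the identity for $r,s\ge0$. Hence each $X[k]$ is real analytic on a connected neighborhood of the closed quadrant.

Let $X_m[k]$ be its homogeneous Taylor term of degree $m$ at the origin. Multiplication by $\Gamma$ delays by at most one step, with coefficient $-A$. Induction in (12) gives $X_m[k]=0$ for $k>m+2$. It also shows that $X_m[m+2]$ obeys (10), with $\Pi_{m+2}$ in place of $P_E$. The matrix being projected has radius at most $m+1\le m+h$, so the two projections agree. Thus $X_m[m+2]=Y_m$.

Choose a $\delta\times\delta$ minor of the Hankel matrix $(Y_{i+j})$ that is a nonzero polynomial. It is the lowest Taylor term of the corresponding minor of $(X[i+j+2])$. That minor is therefore a nonzero analytic function, and it vanishes only on a null set. ∎

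### C. Splitting of the Poles

Put $\ell=2d-3$ and $n=N-2d$. Call the $n$ columns $d+1,\dots,N-d$ *interior*. The set $E$ allows the $\ell$ rows $j-d+2,\dots,j+d-2$ in an interior column $j$, and also in column $j=d-1$. In column $d$ it allows the $\ell+1$ rows $1,\dots,2d-2$.

Let $D_n$ be the number of pairs $(i,m)\in\{1,\dots,n\}^2$ for which $n+1$ divides $im$.

**Lemma 4.** For $r=1$ and all sufficiently small $s>0$, the matrix $\mathbf Y$ has at least $\ell n^2/2-(d-1)D_n$ poles outside a fixed neighborhood of the origin.

*Proof.* The matrix $A_\ell=aI+bJ_\ell$ has the distinct eigenvalues
$$\lambda=a+2b\cos\frac{p\pi}{\ell+1},\qquad p=1,\dots,\ell.$$
They are nonzero by Assumption 1, because twice the cosine is an algebraic integer of modulus less than two. By strict interlacing, none is an eigenvalue of $A_{\ell+1}$.

Fix one of them, with unit eigenvector $\psi(i)\propto\sin(ip\pi/(\ell+1))$, and put $\sigma=(-1)^{p+1}$. Then $\psi(1)\ne0$ and $\psi(\ell+1-i)=\sigma\psi(i)$. The middle entry $\psi(d-1)$ vanishes exactly when $\sigma=-1$. We count the poles near $\lambda$ by degenerate perturbation theory, in the manner of [13].

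*Step 1: an expansion.* Set $z=\lambda+s\zeta$ and $Z=(z-sa)\mathbf Y/z$. For small $s$, the scalar factor is analytic and nonzero near $\lambda$. Write $\mathcal M(z)=z(z-\mathcal A)-s\mathcal B(z)$, where
$$\mathcal AM=P_E(AM),\qquad\mathcal B(z)M=P_E((zI-A)MA).$$
The operator $\mathcal A$ is self-adjoint. Split $\mathbb R^E$ into $\mathcal K=\ker(\lambda-\mathcal A)$ and $\mathcal K^\perp$.

The first block row of $\mathcal M(\lambda+s\zeta)$ is divisible by $s$. After this division, the matrix at $s=0$ is block triangular. Its diagonal blocks are $\lambda\zeta-\mathcal T$ and $\lambda(\lambda-\mathcal A)|_{\mathcal K^\perp}$, where $\mathcal T$ is the compression of $\mathcal B(\lambda)$ to $\mathcal K$. Both are invertible for large $|\zeta|$. On any sufficiently large fixed circle $|\zeta|=\varrho$ we therefore have, uniformly,
$$Z=s^{-1}Z^{(-1)}(\zeta)+Z^{(0)}(\zeta)+O(s).\tag{13}$$
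We also take $\varrho>2|\gamma|$, where $\gamma=b^2\psi(1)^2/\lambda\neq0$.

*Step 2: the column equations.* Let $Z_j$ be column $j$ of $Z$, and let $P_j$ project onto its allowed rows. Equation (11) becomes
$$P_j(zI-A)\big(Z_j-\epsilon(Z_{j-1}+Z_{j+1})\big)=Ae_j,\qquad\epsilon=\frac{sb}{z-sa}=\frac{sb}\lambda+O(s^2).\tag{14}$$
Let $\psi^j$ be $\psi$ placed in rows $j-d+2,\dots,j+d-2$. With $e_0=0$,
$$(\lambda I-A)\psi^j=-b\psi(1)\,(e_{j-d+1}+\sigma e_{j+d-1}).\tag{15}$$
For interior $j$ and for $j=d-1$, multiplying (14) by $(\psi^j)^{\mathsf T}$ gives
$$\begin{aligned}&s\zeta\,(\psi^j)^{\mathsf T}\big(Z_j-\epsilon(Z_{j-1}+Z_{j+1})\big)\\&\quad+\epsilon b\psi(1)\big(Z_{j-1}(j-d+1)+\sigma Z_{j+1}(j+d-1)\big)=\lambda\psi(d-1).\end{aligned}\tag{16}$$
Here an entry in row $0$ is zero. The other entries selected by (15) lie outside $E$.

At order $s^{-1}$, equation (14) reads $P_j(\lambda I-A)Z_j^{(-1)}=0$. Hence $Z^{(-1)}$ vanishes in columns $d$ and $N-d+1$, while $Z_j^{(-1)}=f_j\psi^j$ for interior $j$ and for $j=d-1$. Let $f=(f_{d+1},\dots,f_{N-d})^{\mathsf T}$. At order $s^0$, equation (16) gives
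$$(\zeta I+\gamma J_n)f=\lambda\psi(d-1)\mathbf 1,\qquad\zeta f_{d-1}=\lambda\psi(d-1).\tag{17}$$
The matrix $\Psi=[\psi^{d+1}\ \cdots\ \psi^{N-d}]$ has full column rank, since its columns start in different rows. If $\sigma=1$, the interior columns of $sZ$ converge to $\Psi\operatorname{diag}(f)$, and the right side of (17) is nonzero.

*Step 3: the antisymmetric modes.* Let $\sigma=-1$. By (17) and reflection, $Z^{(-1)}$ vanishes in columns $d-1,\dots,N-d+2$. At order $s^0$, equation (14) then gives
$$P_j(\lambda I-A)Z_j^{(0)}=Ae_j,\qquad d\le j\le N-d+1.\tag{18}$$

The matrix $\lambda I-A_\ell$ is invertible on reflection-symmetric vectors. Let $g$ be the symmetric solution of $(\lambda I-A_\ell)g=\lambda e_{d-1}$. Then $g(1)\ne0$. Otherwise the first $d-2$ equations would give $g(1)=\dots=g(d-1)=0$, and symmetry would give $g=0$.

Place $g$ in the same rows as $\psi^j$ to obtain $g^j$. For interior $j$, the solutions of (18) are
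$$Z_j^{(0)}=g^j-e_j+\tilde f_j\psi^j.$$
Since $d\ge3$, the first and last allowed entries of this column are $g(1)+\tilde f_j\psi(1)$ and $g(1)-\tilde f_j\psi(1)$.

For $j=d$, multiplying (18) by $(\psi^d)^{\mathsf T}$ and using (15) gives $Z_d^{(0)}(1)=0$. As $A(1,d)=0$, the first row of (18) then gives $Z_d^{(0)}(2)=0$. By reflection, $Z_{N-d+1}^{(0)}(N-1)=0$.

Now take order $s^1$ in (16). The terms containing $g(1)$ cancel except in the first and last interior columns, which leaves
$$(\zeta I+\gamma J_n)\tilde f=\frac{b^2\psi(1)g(1)}\lambda\,(e_1-e_n).\tag{19}$$
The right side is nonzero. The interior columns of $Z$ converge to a constant matrix plus $\Psi\operatorname{diag}(\tilde f)$.

*Step 4: counting.* In either case the degree of the limit is the sum of the degrees of the entries of $f$ or $\tilde f$. All its poles lie inside $|\zeta|=\varrho$.

The matrix $J_n$ has simple eigenvalues, with eigenvectors $\big(\sin(im\pi/(n+1))\big)_{i=1}^n$ for $m=1,\dots,n$. The vector $\mathbf 1$ has a nonzero component exactly for odd $m$, and $e_1-e_n$ exactly for even $m$. So the degree of the limit is the number of pairs $(i,m)$ with $m$ of the relevant parity and $n+1\nmid im$.

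By lower semicontinuity, $\mathbf Y$ has at least this many poles in $|z-\lambda|<s\varrho$ for small $s$. The discs belonging to different $\lambda$ are disjoint and stay away from zero. There are $d-1$ eigenvalues with $\sigma=1$ and $d-2$ with $\sigma=-1$. The total is at least
$$(d-1)n\lceil n/2\rceil+(d-2)n\lfloor n/2\rfloor-(d-1)D_n\ \ge\ \ell n^2/2-(d-1)D_n.\qquad∎$$

### D. The Remaining Poles

Lemma 4 does not see the poles that tend to zero with $s$. We can count them without locating them.

**Lemma 5.** Suppose that for $r=1$ and all small $s>0$, the matrix $\mathbf Y$ has at least $\nu$ poles outside a fixed neighborhood of zero. Then $\delta\ge2\nu$.

*Proof.* We may take $\nu$ to be a nonnegative integer. The polynomial $\Delta(z,r,s)=\det\mathcal M(z)$ is homogeneous, and monic in $z$. Let $\chi$ be the pole polynomial of $\mathbf Y$ over $\mathbb R(r,s)$. By (11) it divides $\Delta^N$. By Gauss's lemma it does so in $\mathbb R[z,r,s]$, and hence it is homogeneous of degree $\delta$.

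The product of $\chi$ with any minor of $\mathbf Y$ also lies in $\mathbb R[z,r,s]$, being an exact quotient by the monic polynomial $\Delta^N/\chi$. Consequently, for every numerical value of $(r,s)$, the pole polynomial of $\mathbf Y$ divides $\chi(\cdot,r,s)$.

The operator $\mathcal CM=P_E(AMA)$ is invertible on $\mathbb R^E$. Indeed, if $|a|\ge2|b|$, then $A$ is definite and $\mathcal C$ is positive definite. Otherwise, $b^{-2|E|}\det\mathcal C$ is a monic integer polynomial evaluated at $a/b$, which is nonzero by Assumption 1.

Since $\Delta(0,r,s)=(rs)^{|E|}\det\mathcal C$, the polynomial $\chi(0,r,s)$ is a nonzero monomial of degree $\delta$. Transposition preserves the pole polynomial and exchanges $r$ with $s$. Therefore
$$\chi(0,r,s)=c\,(rs)^{\delta/2},\qquad c\ne0.\tag{20}$$

Set $r=1$ and $0<s\le1$. For $|z|\le c_0s$ we have $\mathcal M(z)/s=\mathcal C+O(c_0)$. Thus, for a small fixed $c_0>0$, every root of $\chi(\cdot,1,s)$ has modulus at least $c_0s$. For small $s$, at least $\nu$ roots have modulus at least some fixed $c_1>0$. Multiplying all the roots and using (20) gives
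$$|c|\,s^{\delta/2}\ge c_1^\nu(c_0s)^{\delta-\nu}.$$
Letting $s\to0$ yields $\delta/2\le\delta-\nu$. ∎

### E. The Order of the Optimal Controller

We now combine the preceding results.

**Theorem 1.** Consider (OF) for the chain (6) under Assumption 1.

(i) For all $r,s>0$,
$$\deg\mathbf K^\star\le(2d-3)N^2+4N.$$

(ii) For all $r,s>0$ outside a null set that depends only on $(a,b)$,
$$\begin{aligned}\deg\mathbf K^\star&\ge(2d-3)(N-2d)^2-2(d-1)D_{N-2d}-N\\&\ge(2d-3)(N-2d)^2-4dN^{3/2}.\end{aligned}$$

(iii) If the chain is closed into a ring by one more edge of weight $b$, then $\deg\mathbf K^\star\le3dN$ for all $r,s>0$.

*Proof.* (i) The optimum is unique, so it is invariant under reflection. Reflection fixes at most one position, so the invariant matrices in $\mathbb R^E$ form a space of dimension at most $(|E|+1)/2$. The state $\xi[k]$ of Section III is a linear function of $(X[k],X[k+1])$. Lemma 1 therefore applies with $\mu=|E|+1$, and (8) gives $\deg\mathbf K^\star\le(|E|+d-1)N$. Finally,
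$$|E|+d-1=(2d-3)N-(d-1)(d-3)+4.$$

(ii) Lemmas 3–5 and (8) give the first inequality. The null set is the union of those in Lemma 3 over all $(N,d,h)$. For the second inequality, note that $D_n\le\sum_{m=1}^n\gcd(m,n+1)$. Each divisor of $n+1$ contributes at most $n+1$ to this sum, and there are at most $2\sqrt{n+1}$ divisors. Hence $D_n\le2N^{3/2}$.

(iii) The choice $\mathbf X=z^{-1}I+z^{-2}A$ remains feasible. By uniqueness, the optimal $X[k]$ are symmetric circulant matrices of radius at most $d$. Apply Lemma 1 with $\mu=2(d+1)$, and then (8). ∎

For the weights in (ii), the theorem gives
$$\deg\mathbf K^\star=(1+o(1))(2d-3)N^2\qquad\text{whenever }d=o(N).$$
For fixed $d$ and large $N$, no combination of a state-feedback law and a filter with $o(N)$ states per subsystem can therefore be optimal.

For $d=\lfloor N/6\rfloor$ the lower bound is $(4/27-o(1))N^3$. Both general upper bounds on $\deg\mathbf K^\star$ in Section III thus have the correct exponent.

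## V. MEMORY FORCED BY LOCALIZATION ALONE

Theorem 1 concerns exact optimality. On the chain, truncating $\mathbf X$ at any time $k\ge2$ preserves feasibility, so one can trade performance for memory. We now construct networks on which no such trade brings the order below quadratic.

### A. The Network

Fix $d\ge1$ and $L\ge2$. There are $L$ subsystems called *hubs*. Hub $i$ has states $\alpha_i,\beta_i,\omega_i$, an input $u_i$, and a measurement $y_i=\omega_i+v_i$. There are no other inputs or measurements.

For each $c\in\{1,\frac32,2,\dots,L\}$ there are two lines of $d$ subsystems: a *tail* $T_c$ with states $\tau_{c,1},\dots,\tau_{c,d}$, and a *feeder* $F_c$ with states $\varphi_{c,1},\dots,\varphi_{c,d}$. We say that these lines are *attached* to hub $i$ if $|c-i|\le\frac12$.

Every state has its own process noise, which we omit from the updates:
$$\begin{aligned}&\alpha_i^+=u_i,&&\beta_i^+=\alpha_i,&&\omega_i^+=\textstyle\sum_{|c-i|\le1/2}\varphi_{c,1},\\&\tau_{i,1}^+=\alpha_i,&&\tau_{i+1/2,1}^+=\beta_i-\alpha_{i+1},&&\tau_{c,j+1}^+=\tau_{c,j},\\&\varphi_{c,j}^+=\varphi_{c,j+1},&&\varphi_{c,d}^+=0,\end{aligned}$$
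where $1\le j<d$. Hub 1 also has an unstable state $\theta^+=2\theta+\alpha_1$, and $\theta$ is added to the update of $\omega_1$.

Consecutive vertices of a line are adjacent, and the first vertex of a line is adjacent to its hubs. Whenever $T_c$ and $F_{c'}$ are attached to a common hub, we *link* them: each vertex of $T_c$ is joined to each vertex of $F_{c'}$ by a path of length $d$ through new subsystems. The one exception is that $T_c$ and $F_c$ are not linked when $c$ is a half-integer.

Finally, for each ordered pair of equal or adjacent vertices, we add a state at the first vertex that is driven only by noise. It drives one new state at the second vertex. These pairs are decoupled from everything else, and they make the block support of $A$ equal to the graph.

Vertex degrees and subsystem dimensions are bounded in terms of $d$, and $N=\Theta(L)$ for fixed $d$.

**Lemma 6.** If $T_c$ and $F_{c'}$ are not linked, their last vertices are at distance at least $2d$.

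*Proof.* Follow a shortest path from the last vertex of $T_c$ to the last vertex of $F_{c'}$. Let $p$ be its first vertex that is a hub or lies on a line other than $T_c$. To reach $p$, the path runs along all of $T_c$ to a hub or crosses a link. Either takes at least $d$ edges. Also $p\notin F_{c'}$, since the two lines are not linked. By the same argument from the other end, $p$ is at distance at least $d$ from the last vertex of $F_{c'}$. ∎

### B. Radius Versus Memory

**Theorem 2.** Fix $d\ge1$ and use identity weights. The networks above have the following properties, with constants depending only on $d$.

(i) Problem (OF) with constraint $\mathcal S(d,0)$ is feasible, and its optimal cost is $O(N)$.

(ii) Every proper, internally stabilizing controller for which $\mathbf\Phi_{xx}$ has radius at most $2d-1$ satisfies
$$\deg\mathbf K\ge L(L-1)/2=\Omega(N^2).$$
If its CLMs are FIR, their horizon is at least $L-1=\Omega(N)$.

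(iii) The separation controller has closed-loop radius at most $2d+1$ and order $O(N)$.

*Proof.* We begin with (ii). There is no open-loop path from a feeder to a tail. For integers $i\ne j$, equation (3) shows that the response of $\tau_{i,d}$ to the noise on $\varphi_{j,d}$ is a power of $z$ times $\mathbf\Phi_{uy}(i,j)$. It must vanish by Lemma 6, so $\mathbf\Phi_{uy}=\operatorname{diag}(q_1,\dots,q_L)$.

The response of $\tau_{i+1/2,d}$ to the noise on $\varphi_{i+1/2,d}$ is a power of $z$ times
$$(z^{-1}e_i-e_{i+1})^{\mathsf T}\mathbf\Phi_{uy}(e_i+e_{i+1})=z^{-1}q_i-q_{i+1}.\tag{21}$$
This vanishes as well, so $q_i=z^{1-i}q_1$. Moreover,
$$\mathbf\Phi_{xx}(\theta,\theta)=\frac1{z-2}+\frac{q_1}{z^2(z-2)^2},\tag{22}$$
and stability forces $q_1\ne0$.

Only the $(1,1)$ entry of $C\Lambda^{-1}B$ is nonzero. By (4), $\mathbf K$ is diagonal with $\mathbf K(i,i)=q_i$ for $i\ge2$. This entry is nonzero and has relative degree at least $i-1$, so its degree is at least $i-1$. Summing over $i$ gives the order bound, and $q_L$ gives the horizon bound.

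For (i), take $\mathbf\Phi_{uy}=\operatorname{diag}(q_i)$ in (3), with
$$q_1=-4(z-2)(2/z)^{d+2},\qquad q_i=z^{1-i}q_1.$$
Then (22) equals $(1-(2/z)^{d+4})/(z-2)$, which is FIR. The four entries of $\mathbf\Phi_{xx}$ in rows $\theta,\omega_1$ and columns $\theta,\alpha_1$ are delayed copies of it. In every other entry, the open-loop term is stable and at most one of the two outer factors has a pole at $2$. That pole is simple, and $q_1$ cancels it. Thus $\mathbf\Phi$ is stable and strictly proper.

The open-loop term of (3) lies in $\mathcal S(d,0)$. The other term has no kernel before time $d+1$, so only its radius needs checking. The contribution of $q_i$ maps hub $i$ and its feeders to hub $i$ and its tails. All such pairs of vertices are within distance $d$, except those in $T_c\times F_c$ with $c$ a half-integer. On those pairs the two contributions cancel, as in (21). Hence $\mathbf\Phi$ is feasible. It has $O(N)$ nonzero entries, and their $\mathcal H_2$ norms are bounded because delays preserve the norm.

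Part (iii) follows from (i) and Sections II-C and III. ∎

Whether radius exactly $2d$ always permits order $O(N)$ is left open.

## VI. NUMERICAL ILLUSTRATION

Take the state matrix of [1], with $a=-0.2$ and $b=0.6$, and let $d=3$, $h=1$ and $N=106$. Since $N-2d+1=101$ is prime, $D_{100}=0$. The table evaluates the bounds proved above; it does not report a simulation.

| Controller | Order |
|---|---|
| Centralized LQG on the chain | at most 106 |
| Optimum of (OF) on the ring | at most 954 |
| Separation controller on the chain | at most 2,120 |
| Optimum of (OF) on the chain | between 29,894 and 34,132 |

The lower bound in the last row holds for almost all $(r,s)$, although the proof does not identify the exceptional weights. Outside that null set, the optimal controller needs more than 280 states per scalar subsystem, even though every disturbance stays within three hops of its source.
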